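# Exchange rates between sampling schemes and the value of rejected data under sample selection bias

Claude

*Autonomous unpublished manuscript*

We ask when $N$ observations of one kind can replace $n$ observations of another kind in every binary decision, and hence in every prediction of a classifier. We answer this whenever the possible pairs of distributions form a convex set and the available observations have densities. Up to absolute constant factors in $n$, the necessary $N$ is the one already required by tests between two simple hypotheses. The complexity of the hypotheses and of the learning algorithm plays no role.

The second part treats general sample selection bias with a known overall selection probability. Suppose an algorithm sees $n$ applicants, of whom $\ell\ge1$ on average are accepted and labeled. We imitate it, to any fixed accuracy, by an explicit algorithm which never sees a rejected applicant. It uses of order $\ell^2$ labeled points and $\ell n$ unlabeled test points. Both orders are optimal when the selection probability is at most $1/2$. A nearly quadratic bound holds for estimation in any separable metric space, at the price of a constant factor in the error.

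## 1.1 Introduction

A lender finds out whether a loan is repaid only if it grants the loan. Besides this biased labeled sample it may hold a census of the population (unlabeled data of *type 1*) or the files of the applicants it turned down (*type 2*). Hein [2009] draws this distinction in his study of what unlabeled data reveal about the test Bayes classifier. He observes that both types determine the same distributions once the overall selection probability is known.

This leaves open whether they allow the same things to be learned. A census does not say who would have been rejected. The law of the rejected applicants is only a difference of two observable laws, which gives no way of sampling from it. Yet methods for general selection bias, from Heckman [1979] to Sportisse et al. [2023] and Khan et al. [2026], take records of type 2 as input. The underlying question is what one sampling scheme is worth in units of another.

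Existing answers restrict either the algorithm or the comparison. Unbiased corrections transfer statistical query algorithms [Kearns, 1998, Denis, 1998], moment estimators [Abadie, 2003] and empirical risk minimization [Natarajan et al., 2013, van Rooyen and Williamson, 2018]. The black-box reductions of Hopkins et al. [2022] choose among candidates by their empirical risk, but under general selection bias the test risk cannot be estimated. Comparison in the sense of Blackwell [1953] and Le Cam [1964] asks for a simulation of the sample itself, which Section 1.7 shows to be too much. Its large-sample form in Mu et al. [2021] concerns two fixed hypotheses. The "less noisy" order [Körner and Marton, 1977, Polyanskiy and Wu, 2017, Makur and Polyanskiy, 2018] covers schemes whose informations have a bounded ratio, and for the two types of unlabeled data this ratio is unbounded.

Our main result, Theorem 1.3, determines the exchange rate for every convex dominated model from a two-point modulus. Two-point bounds are known to be tight for tests between convex hypotheses [Birgé, 1984] and for affine functionals on convex models [Donoho and Liu, 1991, Polyanskiy and Wu, 2019]. Here the hypotheses are arbitrary and the functionals are polynomials of degree $n$. For a single such problem the two-point bound can be far from the truth. We show that it nevertheless governs the cost of changing the sampling scheme.

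The proof combines the one-observation comparison behind the less noisy order with the telescoping argument of Montanari [2008] and Raghavendra and Tan [2012]. Blanc and Valiant [2025] used the latter to compare adaptive and oblivious adversaries. We then give an explicit simulation, which settles the comparison of the two types of unlabeled data (Theorem 1.9) and extends to metric losses (Theorem 1.10).

## 1.2 Model for the comparison of sampling schemes

All sample spaces are standard Borel, all maps are measurable, and algorithms may be randomized. We write $Pf=\int f\,dP$.

A *model* is a set $\mathcal C$ of pairs $(R,\mu)$. Here $R$ is the law of a *desired* observation $Z\in\mathcal Z$ and $\mu$ is the law of an *available* observation $W\in\mathcal W$. Samples are i.i.d. The model is *convex* if it is closed under convex combinations of pairs. It is *dominated* if all its $\mu$ have densities with respect to one $\sigma$-finite measure.

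Convexity holds whenever $Z$ and $W$ arise through known random mechanisms from an unknown distribution which ranges over a convex set. An algorithm may rely on further assumptions, such as a parametric form or a cluster assumption. These need not be convex, since our guarantees hold at every point of $\mathcal C$.

**Definition 1.1** *Let*
$$D(n,N)=\sup_{f:\mathcal Z^n\to[0,1]}\ \inf_{g:\mathcal W^N\to[0,1]}\ \sup_{(R,\mu)\in\mathcal C}\big|R^nf-\mu^Ng\big|.$$
*The **exchange rate** $N^*(n)$ is the least $N\ge1$ with $D(n,N)\le 1/10$, and is infinite if there is none.*

Up to normalization, $D$ is the deficiency for two-decision problems, see Torgersen [1991]. One should think of $f$ as the probability that a learning algorithm predicts $+1$ at a given point.

**The two-point modulus** Let
$$\Delta(P,P')=\frac12\int\frac{(dP-dP')^2}{dP+dP'},\qquad h^2(P,P')=1-\int\sqrt{dP\,dP'}.$$
We use the standard inequalities $h^2\le\Delta\le2h^2$ and $\Delta\le \mathrm{TV}\le\sqrt\Delta$, and
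$$1-e^{-n\Delta(P,P')/2}\ \le\ \mathrm{TV}(P^n,P'^n)\ \le\ \sqrt{2n\Delta(P,P')}.\tag{1.1}$$
Thus of order $1/\Delta$ observations are necessary and sufficient to tell $P$ from $P'$.

**Definition 1.2** *The **modulus** of $\mathcal C$ and its **two-point rate** are*
$$\omega(u)=\sup\{\Delta(R,R'):(R,\mu),(R',\mu')\in\mathcal C,\ \Delta(\mu,\mu')\le u\},$$
$$M(x)=\min\{N\ge1:\omega(1/N)\le1/x\},\qquad\min\emptyset=\infty.$$

**Sample selection bias** Let $(x,y,s)\in\mathcal X\times\{-1,+1\}\times\{0,1\}$, where $s=1$ means that the point is selected and labeled. The joint law is arbitrary, except that $\alpha=p(s=1)\in(0,1)$ is known. Let $P_{\rm tr}$ be the law of $(x,y)$ given $s=1$, with marginal $P^X_{\rm tr}$, and let $P_{\rm rej}$ be the law of $x$ given $s=0$. The test marginal is $P^X_{\rm te}=\alpha P^X_{\rm tr}+(1-\alpha)P_{\rm rej}$.

- *Type 1 data* consist of $N_l$ points from $P_{\rm tr}$ and, independently, $N_u$ points from $P^X_{\rm te}$.
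- *Type 2 data* consist of $n$ records from $R=\alpha P_{\rm tr}+(1-\alpha)P_{\rm rej}\otimes\delta_?$, where $?$ denotes a missing label.

Put $\eta_{\rm te}(x)=\mathbf E[y\mid x]$. The expected excess test risk of an algorithm $\mathcal A$ is
$$\mathcal E(\mathcal A)=\int|\eta_{\rm te}(x)|\ \mathrm P\big(\mathcal A(x)\ne\operatorname{sign}\eta_{\rm te}(x)\big)\,dP^X_{\rm te}(x).\tag{1.2}$$

## 1.3 Necessary and sufficient sample size for replacing one scheme by another

**Theorem 1.3** *For every convex dominated model and all $n,N\ge1$,*
$$D(n,N)\le\tfrac12\sqrt{5n\,\omega(1/N)}.$$
*Moreover,*
$$M(n/20)\ \le\ N^*(n)\ \le\ M(125\,n).$$

The key step is Bayesian. It finds a number of available observations after which the whole desired sample adds little.

**Lemma 1.4** *Let $\mathcal C$ be convex, and let $((R,\mu),T)$ be a random element of $\mathcal C\times\{-1,+1\}$ with finite support. Given this element, draw $Z_1,Z_2,\ldots$ from $R$ and $W_1,W_2,\ldots$ from $\mu$, all independently. Put*
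$$T_{i,t}=\mathbf E[T\mid Z_1,\ldots,Z_i,W_1,\ldots,W_t],\qquad m(i,t)=\mathbf E(T-T_{i,t})^2.$$
*Then there is a $t\in\{0,\ldots,N-1\}$ with*
$$\mathbf E(T_{n,t}-T_{0,t})^2=m(0,t)-m(n,t)\le5n\,\omega(1/N).$$

**Proof:** Write $\omega=\omega(1/N)$. If two elements of $\mathcal C$ are contracted towards their midpoint by a factor $c\in[0,1]$, they stay in $\mathcal C$, and both $\Delta(R,R')$ and $\Delta(\mu,\mu')$ are multiplied by exactly $c^2$. Contracting until $\Delta(\mu,\mu')\le1/N$ shows that any two elements satisfy
$$\Delta(R,R')\le\omega\,\big(1+N\Delta(\mu,\mu')\big).\tag{1.3}$$

Fix $i$ and $t$, and let $\mathcal F$ be generated by $Z_1,\ldots,Z_i,W_1,\ldots,W_t$. The weights $1\pm(T-T_{i,t})/2$ are nonnegative and have conditional mean one. By convexity, the two pairs
$$(R^\pm,\mu^\pm)=\mathbf E\Big[\Big(1\pm\frac{T-T_{i,t}}2\Big)(R,\mu)\ \Big|\ \mathcal F\Big]$$
belong to $\mathcal C$. Given $\mathcal F$, the next desired observation has law $\bar R=(R^++R^-)/2$. By Bayes' rule,
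$$T_{i+1,t}-T_{i,t}=\frac{d(R^+-R^-)}{d\bar R}(Z_{i+1}).$$
The conditional mean square of this increment is $4\Delta(R^+,R^-)$. In the same way, that of $T_{i,t+1}-T_{i,t}$ is $4\Delta(\mu^+,\mu^-)$. Apply (1.3) and take expectations. Orthogonality of martingale increments gives
$$m(i,t)-m(i+1,t)\le\omega\Big(4+N\big[m(i,t)-m(i,t+1)\big]\Big).$$

Now average over $t=0,\ldots,N-1$. The bracket telescopes and $0\le m\le1$, so the average of the right side is at most $5\omega$. Summing over $i=0,\ldots,n-1$ shows that the average of $m(0,t)-m(n,t)$ is at most $5n\omega$. ∎

**Proof of Theorem 1.3:** Fix $f$. For a prior as in Lemma 1.4 and a function $\psi:\mathcal W^N\to[-1,1]$, consider the payoff
$$\mathbf E\big[T\,\big(2f(Z_1,\ldots,Z_n)-1-\psi(W_1,\ldots,W_N)\big)\big].$$
Given the prior, take $t$ from the lemma and $\psi=\operatorname{sign}T_{0,t}$. The payoff is then at most
$$\mathbf E|T_{n,t}|-\mathbf E|T_{0,t}|\le\sqrt{5n\,\omega(1/N)}.$$

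The finitely supported priors form a convex set. The functions $\psi$ form a convex weak\*-compact subset of $L^\infty$ of the product dominating measure. The payoff is affine in each argument and weak\*-continuous in $\psi$. Under these conditions the minimum over $\psi$ and the supremum over priors can be exchanged [Fan, 1953]. Hence a single $\psi$ achieves the bound for all priors. Taking point masses with either sign of $T$, and $g=(1+\psi)/2$, proves the first assertion. For $N=M(125n)$ it gives $D(n,N)\le1/10$.

For the lower bound let $N<M(n/20)$. There are two elements of $\mathcal C$ with $N\Delta(\mu,\mu')\le1$ and $n\Delta(R,R')>20$. Contract them with $c^2=1/8$. By (1.1), the contracted elements satisfy
$$\mathrm{TV}(\mu^N,\mu'^N)\le\tfrac12,\qquad \mathrm{TV}(R^n,R'^n)>1-e^{-5/4}>0.71.$$
If $f$ attains the second distance, every $g$ errs by more than $(0.71-0.5)/2>1/10$ at one of the two elements. ∎

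The same modulus controls the recovery of a discrete parameter, however many values it takes.

**Corollary 1.5** *Let $\mathcal C$ be convex and dominated, and let $\theta$ map an arbitrary subset $\mathcal C_0\subseteq\mathcal C$ to a finite set $\Theta$. Suppose that $n$ desired observations recover $\theta$ with error probability at most $\epsilon$ throughout $\mathcal C_0$. Then $N$ available observations do so with error probability at most $2\epsilon+5n\,\omega(1/N)$.*

**Proof:** Fix a finitely supported prior on $\mathcal C_0$ and apply Lemma 1.4 to $T=\sigma(\theta)$, where $\sigma\in\{-1,+1\}^\Theta$. Since $m$ is nonincreasing in both arguments,
$$m(0,N)\le m(n,0)+5n\,\omega(1/N).$$
If $(p_j)$ is a posterior on $\Theta$, the posterior variance of $\sigma(\theta)$, averaged over uniform $\sigma$, equals $1-\sum_jp_j^2$. This lies between $1-\max_jp_j$ and twice that number. So the Bayes error of the available sample obeys the stated bound for every such prior. The minimax theorem, applied as above to randomized estimators, finishes the proof. ∎

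### 1.3.1 Mixtures with known proportions

Let $P_1,\ldots,P_k$ range over all densities on a $\sigma$-finite measure space which contains two disjoint sets of positive measure. A *design* is a row-stochastic matrix with $k$ columns. An observation consists of the index of a uniformly chosen row $a$ and a draw from $aP=\sum_ca_cP_c$. Positive-unlabeled data and mutually contaminated samples are of this form. Only three exchange rates occur.

**Corollary 1.6** *Let $A$ be the available and $B$ the desired design. The following holds with constants depending only on $A$ and $B$.*

1. *If each row $b$ of $B$ is a linear combination of rows of $A$ whose supports lie in the support of $b$, then $N^*(n)\asymp n$.*
2. *If this fails but all rows of $B$ lie in the row space of $A$, then $N^*(n)\asymp n^2$.*
3. *Otherwise $N^*(n)=\infty$ for all large $n$.*

**Proof:** The model is convex, and $\Delta$ for a design is the average of $\Delta$ over its rows. By Theorem 1.3 it suffices to show that, as $u\to0$, the modulus has order $u$, $\sqrt u$ and $1$ in the three cases.

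Let $b=\sum_jc_ja_j$. In case 1, each row used satisfies $a_jP\le C\,bP$, so the Cauchy–Schwarz inequality gives $\Delta(bP,bP')\le C'\sum_j\Delta(a_jP,a_jP')$. In case 2,
$$\Delta(bP,bP')\le\mathrm{TV}(bP,bP')\le\sum_j|c_j|\sqrt{\Delta(a_jP,a_jP')}.$$

For the lower bounds we mix two densities with disjoint supports, so that $P_c$ is in effect Bernoulli$(p_c)$. Taking all $p_c$ equal gives $\omega(u)\ge u$ for $u\le1$.

In case 2 let $b$ be a row violating the condition of case 1, with support $J$. Choose $v\in[-1,1]^J$ with $b\cdot v\ne0$ and orthogonal to the rows of $A$ supported in $J$. For $t\le1/8$ compare the two choices $p_c=t(1\pm v_c)$ on $J$, both with $p_c=1/2$ off $J$. The rows of $A$ supported in $J$ see no change. The others have success probabilities bounded away from $0$ and $1$, which change by at most $2t$. Hence $\Delta(\mu,\mu')=O(t^2)$, whereas row $b$ has $\Delta\ge t(b\cdot v)^2$.

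In case 3 choose $v\in[-1,1]^k$ with $Av=0$ and $Bv\ne0$, and compare $p_c=(1\pm v_c)/2$. ∎

For example, let $A$ be invertible with positive entries and $k\ge2$. Then imitating any design with positive entries costs a constant factor, while imitating the pure classes costs a square.

### 1.3.2 Measurement error

Theorem 1.3 also applies when the map from $\mu$ to $R$ is unbounded. Let $\varphi_z$ be the centered Gaussian density on $\mathbb R^d$ with covariance $zI$. Let $R=P*\varphi_a$ and $\mu=P*\varphi_b$, where $0<a<b$ and $P$ is arbitrary.

The $L^1$-valued function $F(z)=\frac12(P-P')*\varphi_z$ is analytic in the sector $|\arg z|<\pi/3$. Its norm is at most $\|\varphi_z\|_1=(|z|/\operatorname{Re}z)^{d/2}\le2^{d/2}$ there, and at most $\mathrm{TV}(\mu,\mu')$ on the ray $[b,\infty)$. Since $\log\|F\|_1$ is subharmonic,
$$\mathrm{TV}(R,R')\le2^{d/2}\,\mathrm{TV}(\mu,\mu')^\lambda,$$
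where $\lambda>0$ is the harmonic measure of the ray in the slit sector, seen from $a$. It depends only on $b/a$. Thus $N^*(n)\le\lceil(125\cdot2^{d/2}n)^{2/\lambda}\rceil$. In fixed dimension, every test survives an increase of the measurement error at polynomial cost.

## 1.4 Explicit simulation via unbiased corrections

The function $g$ in Theorem 1.3 comes from a minimax argument. When $R$ is a bounded linear image of $\mu$, there is an explicit and more accurate construction, which does not need domination.

**Definition 1.7** *A **correction** of norm $\Gamma$ is a known kernel $K$ which assigns to each $w\in\mathcal W$ a signed measure $K(w)$ on $\mathcal Z$, of total mass one and total variation norm at most $\Gamma$, such that $\mathbf E K(W)=R$ for every $(R,\mu)\in\mathcal C$.*

We describe its variance by a number $a\ge0$ and a measure $\nu$ of mass at most $b$, such that
$$\operatorname{Var}\big(K(W)\phi\big)\le a\,R\phi^2+\nu\phi^2\quad\text{for all bounded }\phi.\tag{1.4}$$
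The measure $\nu$ may depend on $(R,\mu)$. By the Cauchy–Schwarz inequality one can always take $a=0$, $\nu=\Gamma\,\mathbf E|K(W)|$ and $b=\Gamma^2$.

For $f:\mathcal Z^n\to[0,1]$ and $N\ge n$, let $\hat f$ be the average of
$$\big(K(W_{i_1})\otimes\cdots\otimes K(W_{i_n})\big)f$$
over all tuples of distinct indices in $\{1,\ldots,N\}$. Each term has mean $R^nf$, but its variance can be exponential in $n$. The next lemma shows that averaging over quadratically many observations removes this growth.

**Lemma 1.8** *Under (1.4),*
$$\operatorname{Var}\hat f\le\sum_{k=1}^n\Big(\frac{an+4bn^2}N\Big)^k.\tag{1.5}$$
*If $a=0$ and $\bar f$ is the symmetrization of $f$, then also*
$$\operatorname{Var}\hat f\le\sum_{k=1}^n\Big(\frac{n^2}N\Big)^k\big(\nu^k\otimes R^{n-k}\big)\bar f.\tag{1.6}$$

**Proof:** Replacing $f$ by $\bar f$ does not change $\hat f$. Write $H_i=K(W_i)-R$, and let $f_k$ be $\bar f$ with its last $n-k$ arguments integrated against $R$. The variance formula for U-statistics [Hoeffding, 1948], in terms of their orthogonal components, reads
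$$\operatorname{Var}\hat f=\sum_{k=1}^n\binom nk^2\binom Nk^{-1}\zeta_k,\qquad\zeta_k=\mathbf E\big[(H_1\otimes\cdots\otimes H_k)f_k\big]^2.$$
Note that $\binom nk/\binom Nk\le(n/N)^k$. Applying (1.4) to one coordinate at a time gives, for every bounded $\phi$ on $\mathcal Z^k$,
$$\mathbf E\big[(H_1\otimes\cdots\otimes H_k)\phi\big]^2\le(aR+\nu)^k\phi^2.\tag{1.7}$$
With $\phi=f_k$ and $f_k^2\le f_k$, this proves (1.6).

Each $H_i$ has mass zero, so in $\zeta_k$ we may replace $f_k$ by
$$\phi_k(z_1,\ldots,z_k)=\big((\delta_{z_1}-R)\otimes\cdots\otimes(\delta_{z_k}-R)\big)f_k.$$
Fix $z_1,\ldots,z_j$ with $0\le j\le k$. Integrating the first $j$ arguments of $\bar f$ against $\delta_{z_1}-R,\ldots,\delta_{z_j}-R$ leaves a symmetric function of $n-j$ arguments, bounded by $2^j$. Its orthogonal decomposition in $L^2(R^{n-j})$ contains $\binom{n-j}{k-j}$ copies of $\phi_k(z_1,\ldots,z_j,\cdot)$. Therefore
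$$R^{k-j}\phi_k(z_1,\ldots,z_j,\cdot)^2\le4^j\binom{n-j}{k-j}^{-1}.$$
This holds for all $z_1,\ldots,z_j$, including points outside the support of $R$. Expand the right side of (1.7) and use $\binom nk\binom kj=\binom nj\binom{n-j}{k-j}$. We obtain
$$\binom nk\zeta_k\le\sum_{j=0}^k\binom nj a^{k-j}(4b)^j\le(a+4bn)^k,$$
which proves (1.5). ∎

## 1.5 The value of the rejected points

Type 2 data yield type 1 data at linear cost: one hides the labels of some records and keeps the accepted points among the others. The following theorem gives the cost of the opposite direction.

**Theorem 1.9** *Let $\alpha$ be known and $\ell=\alpha n\ge1$. There are absolute constants $C,c>0$ with the following properties.*

*(a) Let $0<\epsilon\le1$ and $0<\gamma\le1/2$. For every algorithm $\mathcal A$ using $n$ records of type 2, there is an algorithm $\mathcal A'$ using type 1 data with*
$$N_l\le C\,\frac{\ell^2}{\epsilon^2}\log\frac1\gamma,\qquad N_u\le C\,\frac{\ell n}{\epsilon^2}\log\frac1\gamma,$$
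*such that for every distribution with $p(s=1)=\alpha$, every $x$ and both labels $y$,*
$$\mathrm P(\mathcal A'(x)=y)\le(1+\epsilon)\,\mathrm P(\mathcal A(x)=y)+\gamma.$$
*In particular, $\mathcal E(\mathcal A')\le(1+\epsilon)\,\mathcal E(\mathcal A)+\gamma$.*

*(b) Let $\alpha\le1/2$, $0<\epsilon\le1/12$ and $0<\gamma\le\epsilon^3$. There is an algorithm $\mathcal A$ on a three-point feature space for which every $\mathcal A'$ satisfying this risk bound needs*
$$N_l\ge c\,\frac{\ell^2}{\epsilon^2}\log\frac1\gamma\qquad\text{and}\qquad N_u\ge c\,\frac{\ell n}{\epsilon^2}\log\frac1\gamma.$$

**Proof:** (a) Let one available observation $W$ consist of an unlabeled test point $x'$, a coin $\xi\sim\text{Bernoulli}(\alpha)$ and, if $\xi=1$, a labeled point $(x'',y'')$. Put
$$K(W)=\delta_{(x',?)}+\xi\,\big(\delta_{(x'',y'')}-\delta_{(x'',?)}\big).\tag{1.8}$$
Its mean is $(P^X_{\rm te}-\alpha P^X_{\rm tr})\otimes\delta_?+\alpha P_{\rm tr}=R$, so it is a correction of norm $3$. The two summands are independent. With $\phi_?=\phi(\cdot,?)$ we get
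$$\operatorname{Var}(K(W)\phi)\le P^X_{\rm te}\phi_?^2+2\alpha P_{\rm tr}\phi^2+2\alpha P^X_{\rm tr}\phi_?^2\le2R\phi^2+3\alpha P^X_{\rm tr}\phi_?^2.$$
Hence (1.4) holds with $a=2$ and $b=3\alpha$, and $an+4bn^2\le14\ell n$.

Let $f_x(z_1,\ldots,z_n)$ be the probability that $\mathcal A$, trained on these records, predicts $+1$ at $x$, and let $q=R^nf_x$. Put $\tau=\epsilon/4$ and $N_0=\lceil126\,\ell n/\tau^2\rceil$. By (1.5), the estimate $\hat f_x$ from $N_0$ observations has variance at most $\tau^2/8$. So it is within $\tau$ of $q$ with probability at least $7/8$. Let $\hat q$ be the median of $2k-1$ independent copies, where $k=\lceil\log_2(2/\gamma)\rceil$. Then $|\hat q-q|\le\tau$, except with probability $4^k8^{-k}\le\gamma/2$.

The algorithm $\mathcal A'$ predicts $+1$ with probability $(\hat q-\tau)/(1-2\tau)$, truncated to $[0,1]$. If $|\hat q-q|\le\tau$, it predicts $+1$ with probability at most $q/(1-2\tau)$ and $-1$ with probability at most $(1-q)/(1-2\tau)$. Moreover $1/(1-2\tau)\le1+\epsilon$.

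In total, $N=(2k-1)N_0$ unlabeled points are used. The number of labeled points is binomial and exceeds $2\alpha N$ with probability at most $e^{-\alpha N/3}\le\gamma/2$. In that event we stop and predict arbitrarily. This proves the pointwise bound, and (1.2) gives the risk bound.

(b) Let $\mathcal X=\{0,1,2\}$, with the following base distribution.

| $x$ | selected mass | rejected mass | label |
|---|---|---|---|
| $0$ | $0$ | $(1-\alpha)/2$ | $-1$ |
| $1$ | $\alpha/2$ | $0$ | $+1$ |
| $2$ | $\alpha/2$ | $(1-\alpha)/2$ | $+1$ |

Put $u=3\epsilon/n\le\alpha/4$. The first alternative changes the label at $0$ to $+1$ and moves rejected mass $u$ from $2$ to $1$. The second does the same and also moves selected mass $u$ from $1$ to $2$. The first leaves $P_{\rm tr}$ unchanged, and the second leaves $P^X_{\rm te}$ unchanged.

Let $\mathcal A$ predict $+1$ at $1$ and $2$, and predict $+1$ at $0$ exactly when it has seen the record $(1,?)$. Its excess risk is zero under the base distribution and $\frac{1-\alpha}2(1-u)^n$ under both alternatives. Let $G$ be the event $\mathcal A'(0)=+1$. The risk bound forces $\mathrm P_{\rm base}(G)\le4\gamma$ and
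$$\mathrm P_{\rm alt}(G)\ge1-(1+\epsilon)e^{-3\epsilon}-4\gamma\ge2\epsilon-2\epsilon^2-4\gamma\ge\epsilon.$$
By the Cauchy–Schwarz inequality, the $\chi^2$-divergence of the type 1 data under either alternative from the base satisfies
$$1+\chi^2\ge\frac{\epsilon^2}{4\gamma}\ge\frac{\gamma^{-1/3}}4\ge\gamma^{-1/7}.$$

Under the first alternative only unlabeled points contribute, each with divergence $2u^2/\alpha+2u^2\le27\epsilon^2/(\ell n)$. Under the second only labeled points contribute, each with divergence $4u^2/\alpha^2=36\epsilon^2/\ell^2$. Since $1+\chi^2$ is multiplicative, both bounds follow with $c=1/252$. ∎

In the worst case, losing the rejected files therefore multiplies both sample sizes by the number of labeled points, and neither sample can make up for a shortage of the other. The reason is visible in part (b). Type 2 data can show directly that a region contains almost no rejections, while type 1 data must infer this from the difference of two large frequencies.

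Part (a) makes no assumption on the selection mechanism and never estimates the test risk. Whatever assumption makes $\mathcal A$ succeed also makes $\mathcal A'$ succeed. The same proof works for any correction. For example, if labels are flipped independently at a known rate $\rho\le1/4$, then
$$K(x,y)=\frac{(1-\rho)\delta_{(x,y)}-\rho\,\delta_{(x,-y)}}{1-2\rho}$$
has norm at most $2$. Since $\mathbf E|K|=R+2\mathbf EK^-$, it satisfies (1.4) with $a=2$ and $b=8\rho$. So every learning algorithm for $n$ clean labels can be imitated, to fixed accuracy, from $O(n+\rho n^2)$ noisy ones.

## 1.6 Estimation in arbitrary metric spaces

We now allow the output to be a regression function, a selection mechanism or any other object. No entropy or dimension condition is imposed.

**Theorem 1.10** *Let the model have a correction of norm $\Gamma$, and let $\theta$ map a subset $\mathcal C_0\subseteq\mathcal C$ into a separable metric space $(\Theta,d)$. Suppose that, for a given $\epsilon$, an estimator $\mathcal A$ based on $n$ desired observations satisfies $d(\mathcal A,\theta)\le\epsilon$ with probability at least $3/4$ throughout $\mathcal C_0$. Then for every integer $r\ge1$ there is an estimator $\mathcal A'$ based on at most $C_{r,\Gamma}\,n^{2+1/r}$ available observations which satisfies $d(\mathcal A',\theta)\le3^r\epsilon$ with probability at least $3/4$ throughout $\mathcal C_0$.*

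**Proof:** We build an exponentially long list of candidates and shorten it in $r$ rounds, each with fresh data. All balls are closed.

*The initial list.* From each of $m_0=\lceil100\Gamma n\rceil$ observations, draw a point from the normalized positive part of $K(W)$. Its law is at least $R/\Gamma$. We may therefore regard each point as being, independently with probability $1/\Gamma$, an exact draw from $R$. By Chebyshev's inequality there are at least $3n$ exact draws, except with probability $1/64$. Run $\mathcal A$ on all subsequences of length $n$. Three disjoint exact subsequences all fail with probability at most $1/64$. So, except with probability $1/32$, we obtain a list of at most $2^{m_0}$ points, one of them within $\epsilon$ of $\theta$.

*Testing a ball.* For a Borel set $E\subseteq\Theta$, let $f_E$ be the probability of $\mathcal A\in E$ given its input. A block of $N_0=\lceil1025\,\Gamma^2n^2\rceil$ observations *votes for* $E$ if $\hat f_E>1/2$. Take $a=0$ and $b=\Gamma^2$ in (1.4). By (1.6), $\operatorname{Var}\hat f_E\le1/1024$ and
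$$\mathbf E\hat f_E^2\le\pi(E):=\sum_{k=0}^n\Big(\frac{n^2}{N_0}\Big)^k\big(\nu^k\otimes R^{n-k}\big)\bar f_E.$$
The essential point is that $\pi$ is a measure on $\Theta$, of mass at most $2$.

Let $L=\lceil m_0^{1/r}\rceil+r+8$. Say that $E$ *passes* if at least $L$ of $2L$ independent blocks vote for it. Among $2L$ independent events of probability at most $p$, at least $L$ occur with probability at most $(4p)^L$. The inequalities of Chebyshev and Markov then give three facts:

- If $E$ contains $B(\theta,\epsilon)$, it fails to pass with probability at most $16^{-L}$.
- If $E$ is disjoint from $B(\theta,\epsilon)$, it passes with probability at most $16^{-L}$.
- Any $E$ passes with probability at most $(16\pi(E))^L$.

*Shortening the list.* Suppose the list has at most $2^m$ points, one of which, $c^*$, is within $\varrho\epsilon$ of $\theta$. Test the balls of radius $(\varrho+1)\epsilon$ around all its points, using the same $2L$ blocks. Among the passing balls choose a maximal disjoint family, and keep its centers.

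Except with probability $2\cdot16^{-L}$, the ball around $c^*$ passes and no ball with $\pi(E)\le2^{-m/L}/256$ passes. By disjointness, the new list then has at most $2^{9+m/L}$ points. By maximality, one of them is within $2(\varrho+1)\epsilon$ of $c^*$, and hence within $(3\varrho+2)\epsilon$ of $\theta$.

*The last round.* After $r-1$ such rounds we have $\varrho=2\cdot3^{r-1}-1$ and $m\le18+m_0/L^{r-1}\le18+L$. Test the balls once more and output the center of any passing ball. Except with probability $16^{-L}+2^{18-3L}$, some ball passes and every passing ball meets $B(\theta,\epsilon)$. The error is then at most $(\varrho+2)\epsilon\le3^r\epsilon$.

The total failure probability is at most $1/32+2r16^{-L}+2^{18-3L}<1/4$. The number of observations is $m_0+2rLN_0\le C_{r,\Gamma}\,n^{2+1/r}$. ∎

By (1.8) the theorem applies to the two types of unlabeled data. A rate $n^{-\beta}$ with type 2 data implies a rate $N^{-\beta'}$ with type 1 data for every $\beta'<\beta/2$.

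The exponent $\beta/2$ cannot be exceeded in general. On the three-point space, with $\alpha\le1/2$ fixed, let $\theta=\sqrt{\mathrm P(x=1,s=0)}$. The square root of the empirical frequency estimates $\theta$ from type 2 data with mean squared error at most $1/n$. The divergences in the proof of Theorem 1.9(b), with $u$ a small multiple of $N^{-1/2}$, show that type 1 data of size $N$ incur an error of order at least $N^{-1/4}$.

## 1.7 Limits of the comparison

**Convexity is needed** Consider covariate shift with $1/2\le dP^X_{\rm te}/dP^X_{\rm tr}\le3/2$. Let $R$ be the labeled test distribution and $\mu=P_{\rm tr}\otimes P^X_{\rm te}$. This model is not convex.

Changing the marginal and the conditional distribution one at a time, the triangle inequality for $h$ gives
$$h(R,R')\le h(P^X_{\rm te},P'^X_{\rm te})+2\sqrt{3/2}\;h(P_{\rm tr},P'_{\rm tr})\le(1+\sqrt6)\,h(\mu,\mu').$$
Hence $\omega(u)\le24u$ on every feature space.

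Nevertheless $N^*(1)$ is unbounded, by a collision argument in the manner of Ben-David and Urner [2012]. Let $P^X_{\rm tr}$ be uniform on the pairs $(j,e)\in\{1,\ldots,m\}\times\{-1,+1\}$. For independent uniform signs $T,\sigma_1,\ldots,\sigma_m$, let the density ratio be $1+e\sigma_j/2$ and the label be $Te\sigma_j$. The test probability of $y=+1$ is $1/2+T/4$. The available data are independent of $T$ unless a labeled and an unlabeled point share an index $j$, which has probability at most $N^2/m$. Thus $D(1,N)\ge(1/2-N^2/m)/2$ and $N^*(1)\ge\sqrt{0.3\,m}$.

**Some loss of accuracy is needed** The factor $3^r$ in Theorem 1.10 cannot be lowered below $2$ at any sample size that depends only on $n$ and $\Gamma$. Let $P^X_{\rm te}$ be uniform on $2m\ge4$ points with constant labels, and let exactly the points of an $m$-element set $\theta$ be rejected. Let $\Theta$ consist of all points and all $m$-element sets, with the path metric of their incidence graph.

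Two records of type 2 contain a rejected point, which is at distance $1$ from $\theta$, with probability $3/4$. An output at distance less than $2$ is either $\theta$ or one of its elements. If $\theta$ is uniformly distributed, type 1 data with $N_l\le m$ produce such an output with probability at most $m/(2m-N_l)$. This is below $3/4$ unless $N_l\ge2m/3$.

In particular, on large spaces type 1 data of bounded size cannot even approximately simulate one rejected point. By Theorem 1.9 they still simulate every prediction made from such points.

**The simulation can be computationally hard** Let $\mathcal X=\mathbb F_2^d\times\mathbb F_2$ and $\alpha=1/2$. Selected points are uniform and have label $-1$. Rejected points are uniform on $\{(v,\langle v,\theta\rangle):v\in\mathbb F_2^d\}$ and have label $+1$. The test Bayes classifier is $+1$ exactly on this set. Gaussian elimination finds it with high probability from $O(d)$ records of type 2.

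With type 1 data the labeled points are independent of $\theta$, and the unlabeled points are parities with noise rate $1/4$. The excess risk of a classifier is half of its disagreement with the Bayes classifier under the uniform law. If the excess risk is at most $1/20$, the predictions at $(v,0)$ therefore reveal $\langle v,\theta\rangle$ for at least $4/5$ of all $v$. Comparing the predictions at $v$ and $v+e_i$ for random $v$ recovers each $\theta_i$ by majority vote. A polynomial-time learner for type 1 data would thus learn noisy parities in polynomial time, which is conjectured to be impossible, see Blum et al. [2003].

## 1.8 Conclusion

For binary decisions in convex dominated models, the worst-case cost of replacing one sampling scheme by another is determined by pairs of distributions. Under general sample selection bias with known $p(s=1)$, every guarantee on the test risk obtained with rejected records transfers to an independent unlabeled sample. The cost is quadratic, and this cannot be improved in general. These results transfer guarantees between schemes. Identifying the test Bayes classifier in the first place still requires assumptions.

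Three questions remain open. We do not know whether Theorem 1.10 holds with $O(n^2)$ observations and an absolute constant in the error, or whether it extends to convex models without a correction. It would also be useful to know which algorithms, beyond statistical query algorithms, admit an efficient simulation.
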